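# The Lifetime of a Filtered Ensemble in Recursive Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior-Proposal-Recursive Bayes (PPRB) updates a posterior sample by using its members as Metropolis–Hastings proposals. The sample degrades under repeated updates, and we determine how many updates this takes. For a regular model with a $d$-dimensional parameter and a sample of size $S$, the number is of order $S$ if $d=1$, $S/(\log S\log\log S)$ if $d=2$, and $S^{2/d}$ if $d\ge3$. In the critical dimension $d=2$ we find the limiting law of the degrading sample, whose repeated values follow the Ewens sampling formula. These results also hold for multinomial resampling, for which we correct a published rate of divergence. Finally, we show that drawing the proposals without replacement raises the lifetime to the largest order possible for any filtering method, up to a power of $\log S$ when $d=1$. In one dimension this nearly squares the lifetime.

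## 1 Introduction

When observations arrive as a stream, it is attractive to carry one ensemble of posterior draws forward instead of refitting the model. Filtering methods do this by selecting among the existing draws according to the likelihood of each new observation. They need no past data, but they create no new values, and the ensemble eventually stops representing the posterior. Resample-move (Gilks and Berzuini, 2001) and Generative Filtering (Taylor, Kaplan and Betancourt, 2023) repair this with a transition kernel, which generally has to revisit all the data.

Taylor et al. (2023) motivate Generative Filtering by the degradation of PPRB (Hooten et al., 2021). They relate the errors at consecutive updates through triangle inequalities, and they observe the loss of unique values in simulations. We ask how long the ensemble lasts, and what it looks like when it fails.

The closest earlier work is Chopin (2004), who studies multinomial resampling for a fixed parameter by letting first the ensemble size $S$ and then the time $t$ tend to infinity. The rate stated there suggests a lifetime of $S^{2/(d+2)}$, which we find to be too short in every dimension. Central limit theorems for Metropolis–Hastings (MH) resampling at fixed $t$ are given by Berzuini et al. (1997) and Finke et al. (2020). Chatterjee and Diaconis (2018) determine the sample size needed for a single importance sampling step. For many steps, Golowich et al. (2026, Theorem 3.2) give a general bound on the bias, which requires $S$ to be at least of order $t^2$. The time scales for particle genealogies in Jacob et al. (2015) and Koskela et al. (2020) concern common ancestry rather than accuracy for a concentrating posterior.

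In Section 2 we find the lifetime of PPRB, with matching upper and lower bounds, and the limiting ensemble in dimension two. In Section 3 we study proposals drawn without replacement. Section 4 discusses the scope of the results, and Appendix A contains the proofs. We first fix the algorithm and the class of models.

### 1.1 Prior-Proposal-Recursive Bayes

Let $\theta^*\sim\pi_0$, and given $\theta^*$ let $y_1,y_2,\dots$ be independent with density $p(y\mid\theta^*)$. Write $g_u(\theta)=p(y_u\mid\theta)$, and let $\pi_u$ denote both the posterior given $y_{1:u}$ and its density. For a measure $\mu$, write $\mu(f)=\int f\,d\mu$.

**Definition 1.1. PPRB.** Let $F_0$ be the empirical distribution of $S$ independent draws from $\pi_0$. At time $u\ge1$, define the approximate posterior $A_u(d\theta)\propto g_u(\theta)F_{u-1}(d\theta)$.

1. Draw the first state of a Markov chain from $A_u$.
2. At state $\theta$, propose $\theta'\sim F_{u-1}$ and accept it with probability $\min\{1,g_u(\theta')/g_u(\theta)\}$.
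3. Let $F_u$ be the empirical distribution of the first $S$ states.

*Multinomial resampling* instead forms $F_u$ from $S$ independent draws from $A_u$. For either method, the ratio of the estimated marginal likelihood to the true one is
$$z_t=\prod_{u=1}^t\frac{F_{u-1}(g_u)}{\pi_{u-1}(g_u)},\qquad z_0=1 .$$

### 1.2 Regular Models

We assume the following throughout.

1. (Prior) The parameter space $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\pi_0$ is continuous and positive on it.
2. (Smoothness) The first three derivatives of $\log p(y\mid\theta)$ in $\theta$ are bounded uniformly in $y$ and $\theta$.
3. (Identifiability) Distinct parameters give distinct distributions, and the Fisher information is nonsingular in the interior of $\Theta$.

Examples, on compact parameter sets, are logistic regression with bounded nondegenerate random covariates and the Student location and location-scale families.

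Smoothness gives a constant $\kappa>1$ with $g_u(\theta)\le\kappa g_u(\theta')$ for all $u,\theta,\theta'$. Replacing step 1 of Definition 1.1 by a burn-in of length $b$ changes the law of the first $t$ updates by at most $t(1-1/\kappa)^b$ in total variation. Our results on Definition 1.1 therefore also hold with a burn-in of $b\ge2\kappa\log t$.

Let $I$ be the Fisher information at $\theta^*$, and let $\phi$ be the standard normal density on $\mathbb R^d$. Define
$$Z_u=(uI)^{-1/2}\sum_{i=1}^u\nabla\log g_i(\theta^*),\qquad x_u(\theta)=(uI)^{1/2}(\theta-\theta^*)-Z_u .$$
Under $\pi_u$, the coordinate $x_u$ is asymptotically standard normal.

We measure error by $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$, where $B$ ranges over axis-parallel rectangles, including single points. This is within a factor $2^d$ of the Kolmogorov–Smirnov distance. Probabilities refer to the joint law of $\theta^*$, the data and the algorithm. Limits are taken along arbitrary sequences with $S,t\to\infty$.

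## 2 Filtering Degradation

We begin with a heuristic that identifies the relevant quantity. An initial value $\theta$ has about $\pi_u(\theta)/\pi_0(\theta)$ expected copies at time $u$, and its copies behave like a branching process in a varying environment. Survival estimates for such processes (Agresti, 1975; Kersting, 2020) suggest that the values still present at time $t$ have density of order $S/H_t(\theta)$, where
$$H_t(\theta)=\sum_{u=0}^t\frac1{\pi_u(\theta)} .$$
The posterior occupies a volume of order $t^{-d/2}$. It should therefore be well represented when $S\gg t^{d/2}H_t(\theta^*)$.

The term $1/\pi_u(\theta^*)$ is of order $u^{-d/2}e^{|Z_u|^2/2}$. For $d=1$ the sum is dominated by times of order $t$, and for $d\ge3$ by the first few updates. For $d=2$ all time scales contribute. In that case $e^{|Z_u|^2/2}$ also has a Pareto limit with infinite mean, so the rare times at which the data are misleading add a factor $\log\log t$.

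### 2.1 Lifetime of the Ensemble

Define
$$V_t=\begin{cases}t,&d=1,\\ t\log t\,\log\log t,&d=2,\\ t^{d/2},&d\ge3.\end{cases}$$

**Theorem 2.1.** *For PPRB and for multinomial resampling, the following hold.*

1. *If $V_t/S\to0$, then $\|F_t-\pi_t\|\to0$ in probability.*
2. *If $\liminf V_t/S>0$, then $1/\|F_t-\pi_t\|$ is bounded in probability.*
3. *If $V_t/S\to\infty$, then $\|F_t-\pi_t\|\to1$ in probability.*

*Proof.* Appendix A.4. ∎

Thus the ensemble is accurate if and only if $V_t=o(S)$. Solving $V_t\asymp S$ gives the lifetimes in the abstract.

### 2.2 The Critical Dimension

In dimension two, the ensemble at the end of its life has a limit that depends on neither the model nor the prior.

**Theorem 2.2.** *Let $d=2$ and $2S/V_t\to\alpha\in(0,\infty)$. Let $(\xi_i)$ be a Poisson process on $\mathbb R^2$ with constant intensity $\alpha/(2\pi)$, let $(E_i)$ be independent standard exponential marks, and set*
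$$\mu=\frac1\alpha\sum_iE_i\,e^{-|\xi_i|^2/2}\,\delta_{\xi_i}.$$
*For PPRB and for multinomial resampling, the following hold.*

1. *The image of $z_tF_t$ under $x_t$ converges in distribution to $\mu$ in the weak topology. Hence the image of $F_t$ converges to $\mu/\mu(\mathbb R^2)$.*
2. *The ratio $z_t$ converges in distribution to the gamma law with shape and rate $\alpha$.*
3. *Take $n$ independent draws from $F_t$ and partition $\{1,\dots,n\}$ by equality of their values. The probability of a given partition with block sizes $n_1,\dots,n_k$ converges to*
$$\frac{\alpha^k\prod_{j=1}^k(n_j-1)!}{\alpha(\alpha+1)\cdots(\alpha+n-1)} .$$

*Proof.* Appendix A.5. ∎

The last expression is the sampling formula of Ewens (1972). In particular, two random members of the ensemble coincide with limiting probability $1/(1+\alpha)$. In population genetics this formula describes a balance between resampling and mutation. Here there is no mutation. The formula appears because the numbers $|\xi_i|^2/2$ form a homogeneous Poisson process when $d=2$, so the weights of $\mu$ are the series of Bondesson (1982) for a gamma process.

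### 2.3 Comparison with Asymptotic Variances

For multinomial resampling and fixed $t$, the central limit theorem of Chopin (2004, Theorem 1) shows that $\sqrt S\{F_t(h)-\pi_t(h)\}$ has asymptotic variance
$$\sigma_t^2(h)=\int\{h-\pi_t(h)\}^2\,\pi_t^2\,H_t\,d\theta .$$
Theorem 4 of that paper states that in regular models this variance grows like $t^{d/2}$. The true growth is slower.

**Theorem 2.3.** *For Lipschitz $h$, almost surely $\sigma_t^2(h)\le t^{\max(d/2-1,\,0)+o(1)}$.*

*Proof.* Appendix A.2. ∎

The order $t^{d/2}$ would result if every term of $H_t$ were comparable to the first, but the $u$th term is smaller by a factor of about $u^{d/2}$. This does not affect the rate given there for importance sampling without resampling.

## 3 PPRB Without Replacement

Late in the stream, nearly every PPRB proposal is accepted. Values are still lost at a substantial rate, because proposing with replacement omits about a fraction $e^{-1}$ of the members at each update. Hooten et al. (2021, Appendix A) mention permuting the sample as an alternative. We use the following version, which also needs only $S$ likelihood evaluations per update.

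**Definition 3.1. Permutation PPRB.** List the $S$ members of the ensemble at time $u-1$, including repeats.

1. Choose one member with probability proportional to $g_u$ as the first state.
2. Propose each of the other $S-1$ members once, in uniformly random order, with the acceptance probability of Definition 1.1.
3. Let $F_u$ be the empirical distribution of the $S$ states.

Lemma A.6 shows that this update is exactly unbiased for $A_u$, and that its variance vanishes as the likelihood becomes flat on the ensemble. The importance of the latter property for resampling schemes is emphasized by Chopin et al. (2022).

### 3.1 Convergence Results

**Theorem 3.1.**

1. *For any method whose output $F_t$ is supported on the $S$ initial draws from $\pi_0$, parts 2 and 3 of Theorem 2.1 hold with $t^{d/2}$ in place of $V_t$.*
2. *For permutation PPRB, $\|F_t-\pi_t\|\to0$ in probability if $d\ge2$ and $t^{d/2}/S\to0$, or if $d=1$ and $\sqrt t\,(\log t)^2/S\to0$.*

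*Proof.* Appendix A.6. ∎

The orders of the lifetimes are therefore as follows.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| PPRB | $S$ | $S/(\log S\log\log S)$ | $S^{2/d}$ |
| Permutation PPRB | at least $S^2/(\log S)^4$ | $S$ | $S^{2/d}$ |
| Upper limit for any filtering method | $S^2$ | $S$ | $S^{2/d}$ |

## 4 Discussion

Degradation has two causes. Resampling discards values at random, and the posterior contracts into the gaps between the initial values. For $d\le2$ the first cause determines the lifetime of PPRB, and proposing without replacement largely removes it. For $d\ge3$ the second cause already forces the order of the lifetime. Extending it then requires new values, such as those supplied by the transition kernel of Generative Filtering.

Our results concern a parameter of fixed dimension and a true value drawn from the prior. They do not cover the growing parameter spaces for which PPRB-within-Gibbs was designed. We have not determined the limiting ensemble for $d\ne2$, or the exact logarithmic factor for permutation PPRB when $d=1$. Since Theorem 2.2 involves an iterated logarithm, its constant should not be expected to be accurate at moderate $t$.

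## References

Agresti, A. (1975). On the extinction times of varying and random environment branching processes. *J. Appl. Probab.* 12, 39–46.

Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* 2, 1152–1174.

Berzuini, C., N. G. Best, W. R. Gilks, and C. Larizza (1997). Dynamic conditional independence models and Markov chain Monte Carlo methods. *J. Amer. Statist. Assoc.* 92, 1403–1412.

Bondesson, L. (1982). On simulation from infinitely divisible distributions. *Adv. Appl. Probab.* 14, 855–869.

Chatterjee, S. and P. Diaconis (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 1099–1135.

Chopin, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann. Statist.* 32, 2385–2411.

Chopin, N., S. S. Singh, T. Soto, and M. Vihola (2022). On resampling schemes for particle filters with weakly informative observations. *Ann. Statist.* 50, 3197–3222.

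Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Diaconis, P. and M. Shahshahani (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57, 159–179.

Einmahl, U. (1989). Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *J. Multivariate Anal.* 28, 20–68.

Ewens, W. J. (1972). The sampling theory of selectively neutral alleles. *Theor. Popul. Biol.* 3, 87–112.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 209–230.

Finke, A., A. Doucet, and A. M. Johansen (2020). Limit theorems for sequential MCMC methods. *Adv. Appl. Probab.* 52, 377–403.

Gilks, W. R. and C. Berzuini (2001). Following a moving target: Monte Carlo inference for dynamic Bayesian models. *J. R. Stat. Soc. B* 63, 127–146.

Golowich, N., F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy (2026). Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.

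Hooten, M. B., D. S. Johnson, and B. M. Brost (2021). Making recursive Bayesian inference accessible. *Amer. Statist.* 75, 185–194.

Jacob, P. E., L. M. Murray, and S. Rubenthaler (2015). Path storage in the particle filter. *Stat. Comput.* 25, 487–496.

Kersting, G. (2020). A unifying approach to branching processes in a varying environment. *J. Appl. Probab.* 57, 196–220.

Koskela, J., P. A. Jenkins, A. M. Johansen, and D. Spanò (2020). Asymptotic genealogies of interacting particle systems with an application to sequential Monte Carlo. *Ann. Statist.* 48, 560–583.

Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.* 6, 113–119.

Taylor, I., A. Kaplan, and B. Betancourt (2023). Generative Filtering for recursive Bayesian inference with streaming data. arXiv:2309.14271.

## A Theorems and Proofs

Write $\mathcal Y=(\theta^*,y_1,y_2,\dots)$ and $A_0=\pi_0$. The operators $\mathbb E_u$ and $\mathrm{Var}_u$ condition on $\mathcal Y$ and $F_0,\dots,F_{u-1}$. A quantity determined by these is called *known before update $u$*; both $z_u$ and $A_u$ are such quantities. Let
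$$Q_M=\{\theta\in\Theta:|\theta-\theta^*|_\infty\le M/\sqrt t\}.$$
Constants $C$ may change from line to line. In almost sure statements they may depend on $\mathcal Y$.

### A.1 Two Martingales

All three updates satisfy $\mathbb E_uF_u=A_u$ (for permutation PPRB, see Lemma A.6). Since $\pi_u/\pi_{u-1}=g_u/\pi_{u-1}(g_u)$, every function $k$ satisfies
$$z_uA_u(k/\pi_u)=z_{u-1}F_{u-1}(k/\pi_{u-1}).\tag{1}$$

**(M1)** Given $\mathcal Y$, the sequence $\int k\,d\theta,\ z_0F_0(k/\pi_0),\ z_1F_1(k/\pi_1),\dots$ is a martingale for every bounded $k$, which may depend on $\mathcal Y$. In particular, $z_uA_u$ and $z_uF_u$ have conditional mean $\pi_u$. This is the usual Feynman–Kac martingale (Del Moral, 2004).

**(M2)** Alternatively, reveal $F_0,y_1,F_1,y_2,\dots$ in this order, without revealing $\theta^*$. Given the past, $y_u$ has the posterior predictive density, so $g_u(\theta)/\pi_{u-1}(g_u)$ has mean one for each $\theta$. The masses that $z_0F_0,z_1A_1,z_1F_1,z_2A_2,\dots$ give to the $S$ initial values therefore form a vector martingale. Summing them shows that $z_u$ is a martingale, and
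$$\mathbb P(\sup\nolimits_uz_u>K)\le1/K.\tag{2}$$

### A.2 Posterior Asymptotics

**Lemma A.1.** *Statements (a)–(c) hold almost surely, and (d) holds for each fixed $M$.*

*(a) $\pi_u(\theta^*)\sim u^{d/2}(\det I)^{1/2}\phi(Z_u)$ and $|Z_u|=O(\sqrt{\log\log u})$.*

*(b) The density of $x_u$ under $\pi_u$ converges to $\phi$ locally uniformly.*

*(c) For every $\eta>0$, $\pi_u(|\theta-\theta^*|>\eta)$ decays exponentially. The set $T_u=\{\theta:|I^{1/2}(\theta-\theta^*)|>6\sqrt{(\log u)/u}\}$ has $\pi_u(T_u)=O(u^{-4})$.*

*(d) $\max_{u\le t}\sup_{\theta\in Q_M}|\log\{\pi_u(\theta)/\pi_u(\theta^*)\}|=O_P(1)$. This becomes $o_P(1)$ if $u$ is restricted to $u\le t'$ with $t'=o(t)$.*

*Proof.* Condition on $\theta^*$, which is almost surely interior, and let $\Lambda_u(\theta)=\sum_{i\le u}\log\{g_i(\theta)/g_i(\theta^*)\}$. By the uniform strong law, $\Lambda_u/u\to-D$ uniformly, where the Kullback–Leibler divergence $D$ is continuous and positive away from $\theta^*$.

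The law of the iterated logarithm bounds both $\nabla\Lambda_u(\theta^*)$ and $\nabla^2\Lambda_u(\theta^*)+uI$ by $O(\sqrt{u\log\log u})$. With $v=(uI)^{1/2}(\theta-\theta^*)$, Taylor's theorem gives
$$\Lambda_u=v\cdot Z_u-\tfrac12|v|^2+O\!\left(|v|^2\sqrt{\tfrac{\log\log u}u}+|v|^2|\theta-\theta^*|\right).\tag{3}$$
Outside $T_u$ the remainder is $o(1)$. On $T_u\cap\{|\theta-\theta^*|\le\eta\}$ we have $\Lambda_u\le-|v|^2/8$ for small $\eta$ and large $u$. On $\{|\theta-\theta^*|>\eta\}$ we eventually have $\Lambda_u\le-cu$ with $c>0$. Hence
$$\int e^{\Lambda_u}\pi_0\,d\theta\sim\frac{\pi_0(\theta^*)}{u^{d/2}(\det I)^{1/2}\phi(Z_u)},$$
and (a)–(c) follow.

For (d), use $|\Lambda_u(\theta)|\le|\nabla\Lambda_u(\theta^*)|\,|\theta-\theta^*|+Cu|\theta-\theta^*|^2$ and the continuity of $\pi_0$. Doob's inequality gives $\max_{u\le t'}|\nabla\Lambda_u(\theta^*)|=O_P(\sqrt{t'})$ for any $t'$, which proves both claims. ∎

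By (b) and the tightness of $Z_t$,
$$\lim_{M\to\infty}\limsup_{t\to\infty}\mathbb E\,\pi_t(Q_M^c)=0.\tag{4}$$

**Lemma A.2.** *Let $G_t=\sum_{u=1}^tu^{-1}e^{|Z_u|^2/2}$. Then $G_t/(\log t\log\log t)$ converges to one in probability if $d=2$, and is bounded in probability if $d=1$. In every dimension, $t^{d/2}H_t(\theta^*)/V_t$ and its reciprocal are bounded in probability. If $d=2$, this ratio converges in probability to $2\pi(\det I)^{-1/2}$.*

*Proof.* By Lemma A.1(a),
$$1/\pi_u(\theta^*)\sim(2\pi)^{d/2}(\det I)^{-1/2}u^{-d/2}e^{|Z_u|^2/2},$$
and the exponential is eventually at most a power of $\log u$. For $d\ge3$, $H_t(\theta^*)$ therefore has a finite positive limit.

For $d\le2$ we use strong approximation (Einmahl, 1989). Partial sums of bounded, centered i.i.d. vectors with identity covariance can be coupled with a standard Brownian motion $\beta$ so that the error at time $u$ is almost surely $o(u^{1/3})$. Applied given $\theta^*$, this yields
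$$\sup_{s\in[u,u+1]}\big||Z_u|^2-|\beta_s|^2/s\big|\to0 .$$
Thus, for $a\in\{1/2,1\}$, the divergent sum $\sum_{u\le t}u^{-a}e^{|Z_u|^2/2}$ is almost surely asymptotic to $\int_1^ts^{-a}e^{|\beta_s|^2/(2s)}ds$.

If $d=1$ and $a=1/2$, Brownian scaling shows that the integral divided by $\sqrt t$ converges in law to $\int_0^1s^{-1/2}e^{\beta_s^2/(2s)}ds$. This variable is positive, and it is finite by the law of the iterated logarithm at zero.

If $d=2$ and $a=1$, put $L=\log t$, $O_r=e^{-r/2}\beta_{e^r}$ and $Y_r=e^{|O_r|^2/2}$. The integral equals $\int_0^LY_r\,dr$. The process $O$ is a stationary Ornstein–Uhlenbeck process, so $\mathbb P(Y_r>y)=1/y$ for $y\ge1$, and
$$\mathrm{Cov}\{h(O_0),h(O_r)\}\le e^{-r/2}\,\mathrm{Var}\,h(O_0)$$
for square-integrable $h$. Split the integral into three parts.

- The part where $Y_r\le L$ has mean $L\log L$ and variance at most $4L^2$.
- The part where $L<Y_r\le L^{1+\epsilon}$ has mean $\epsilon L\log L$.
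- The remaining part is zero with probability tending to one. Indeed, Borell's inequality gives $\mathbb P(\max_{r\le1}Y_r>L^{1+\epsilon})\le L^{-1-\epsilon+o(1)}$, and there are $\lceil L\rceil$ unit intervals.

As $\epsilon$ is arbitrary, $G_t/(L\log L)\to1$ in probability. The bound on $G_t$ for $d=1$ follows by adding an independent second coordinate to $\beta$. ∎

**Proof of Theorem 2.3.** Put $v=(tI)^{1/2}(\theta-\theta^*)$. Lemma A.1(c) gives $\{h(\theta)-\pi_t(h)\}^2\le C(|v|^2+\log t)/t$. Also,
$$\frac{\pi_t(\theta)^2}{\pi_u(\theta)}\le\frac{Ct^d}{\pi_u(\theta^*)}\,e^{2\Lambda_t(\theta)-\Lambda_u(\theta)}.$$
Take $\eta$ small and $t$ large. On $\{|\theta-\theta^*|\le\eta\}$, the estimates leading to (3) give
$$2\Lambda_t-\Lambda_u\le C|v|\sqrt{\log\log t}-|v|^2/4$$
uniformly in $u\le t$. Elsewhere, $2\Lambda_t-\Lambda_u=-(2t-u)D+o(t)\le-ct$, again uniformly. Integrating and summing over $u$ gives
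$$\sigma_t^2(h)\le t^{d/2-1}(\log t)^CH_t(\theta^*).$$
Finally, $H_t(\theta^*)\le t^{\max(1-d/2,0)+o(1)}$ by Lemma A.1(a). ∎

### A.3 One PPRB Update

**Lemma A.3.** *For PPRB and multinomial resampling, and for bounded $f$,*
$$\mathrm{Var}_{A_u}(f)\le S\,\mathrm{Var}_uF_u(f)\le(2\kappa-1)\mathrm{Var}_{A_u}(f),\tag{5}$$
$$\mathbb E_u\{F_u(f)-A_u(f)\}^4\le C\{S^{-3}A_u(f^4)+S^{-2}A_u(f^2)^2\},\tag{6}$$
$$\mathbb E_ue^{-SF_u(f)}\ge A_u(e^{-f})^S.\tag{7}$$
*In (5), $\kappa$ may be replaced by the ratio of the largest to the smallest value of $g_u$ on the support of $F_{u-1}$.*

*Proof.* Put $A=A_u$ and $w=g_u/F_{u-1}(g_u)\le\kappa$. On the support of $F_{u-1}$, the MH kernel is
$$P(\theta,\theta')=A(\{\theta'\})\min\{1/w(\theta),1/w(\theta')\}+r(\theta)1\{\theta=\theta'\},\qquad r\ge0.$$
Since $\min(a,a')$ is a positive semidefinite kernel on $(0,\infty)$, $P$ is self-adjoint and positive semidefinite on $L^2(A)$. Moreover, $P(\theta,\cdot)\ge A/\kappa$. These facts are classical (Liu, 1996), and they also hold for independent sampling, including $u=0$. The spectrum of $P$ on centered functions thus lies in $[0,1-1/\kappa]$, and summing autocovariances proves (5).

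For (6), write $P(\theta,\cdot)=A/\kappa+(1-1/\kappa)P'(\theta,\cdot)$, where $P'$ preserves $A$. Choose the component at each step by an independent coin. Given the coins, the chain splits into independent stationary blocks of lengths $n_j$. Put $\bar f=f-A(f)$. The sum of $\bar f$ over block $j$ is centered and has $L^p$ norm at most $n_j\|\bar f\|_{L^p(A)}$. The conditional fourth moment of the total is therefore at most
$$\sum_jn_j^4\,A(\bar f^4)+3\Big(\sum_jn_j^2\Big)^2A(\bar f^2)^2.$$
Now use $(\sum n_j^2)^2\le S\sum n_j^4$ and $\mathbb E\sum n_j^4\le CS$.

For (7), let $v=e^{-f/2}$ and let $B$ be the positive semidefinite operator $Bh=vP(vh)$. The left side of (7) is $\langle v,B^{S-1}v\rangle$. By Jensen's inequality for the spectral measure, it is at least $\|v\|^2(\langle v,Bv\rangle/\|v\|^2)^{S-1}$. Here $\|v\|^2=A(e^{-f})$ and $\langle v,Bv\rangle=\langle v^2,Pv^2\rangle\ge A(e^{-f})^2$. ∎

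### A.4 Lifetime of the Ensemble

**Lemma A.4.** *Suppose $\mathbb E_uF_u=A_u$, and let $\nu_u>0$ be constants. Assume that for every $M$ and $\epsilon>0$ there is a $K$, not depending on $(S,t)$, such that with probability at least $1-\epsilon$,*
$$z_u^2\,\mathrm{Var}_uF_u(q)\le K\nu_u\,z_uA_u(q^2)/S\tag{8}$$
*for all $u\le t$ and all bounded $q$ vanishing outside $Q_M$. If*
$$\frac{t^{d/2}}S\sum_{u=0}^t\frac{\nu_u}{\pi_u(\theta^*)}\to0$$
*in probability, then $z_t\to1$ and $\|F_t-\pi_t\|\to0$ in probability.*

*Proof.* Let $|f|\le1$, where $f$ may depend on $\mathcal Y$ and $(S,t)$. Apply (M1) to $k=f\pi_t1_{Q_M}$. Whether (8) holds at time $u$ is known before update $u$, so we may stop the martingale just before (8) first fails. Given $\mathcal Y$, the stopped martingale at time $t$ has variance at most
$$\frac KS\sum_{u\le t}\nu_u\int\frac{k^2}{\pi_u}\,d\theta\le\frac KS\sup_{\theta\in Q_M}\pi_t(\theta)\sum_{u\le t}\frac{\nu_u}{\pi_u(\theta)} .$$
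This tends to zero in probability by Lemma A.1(a, d). The contribution of $Q_M^c$ to $z_tF_t(f)-\pi_t(f)$ has absolute mean at most $2\mathbb E\pi_t(Q_M^c)$. By (4), and since $\epsilon$ is arbitrary, $z_tF_t(f)-\pi_t(f)\to0$ in probability. Taking $f=1$ gives $z_t\to1$, and hence $F_t(f)-\pi_t(f)\to0$.

To obtain uniformity, form a grid from the marginal quantiles of $\pi_t$ at levels $j/m$. Every rectangle lies, within $\Theta$, between two grid rectangles (the inner one possibly empty) whose posterior masses differ by at most $2d/m$. Apply the preceding result to the finitely many grid rectangles, and let $m\to\infty$. ∎

For the converse, let $\Gamma_s$ be the event that $z_u\ge1/2$ and $\max_\theta A_u(\{\theta\})\le1/2$ for all $1\le u\le s$. It is known before update $s$.

**Lemma A.5.** *For PPRB and multinomial resampling, let $N$ be the number of distinct values of $F_s$ in a set $B$ that may depend on $\mathcal Y$. Then*
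$$\mathbb E[N1_{\Gamma_s}\mid\mathcal Y]\le9S\int_B\frac{d\theta}{H_s(\theta)} .$$

*Proof.* For $a\le1/2$ and $\lambda\ge0$,
$$-\log\{1-a(1-e^{-\lambda})\}\le-2a\log\frac{1+e^{-\lambda}}2\le\frac{a\lambda}{1+\lambda/4}.\tag{9}$$
The first inequality follows from convexity in $a$. The second follows by integrating $2/(1+e^\lambda)\le(1+\lambda/4)^{-2}$.

Condition on $\mathcal Y$ and on the initial values, which are almost surely distinct, and let $\theta$ be one of them. For $\delta>0$ define
$$b_u=\frac{z_u}{\pi_u(\theta)},\qquad W_u=b_uSF_u(\{\theta\}),\qquad L_u=\delta+\frac{H_s(\theta)-H_u(\theta)}8 .$$
By (1), $b_uSA_u(\{\theta\})=W_{u-1}$. On $\Gamma_u$ we have $b_u/4\ge L_{u-1}-L_u$. Applying (7) to $f=\lambda1_{\{\theta\}}$ with $\lambda=b_u/L_u$, and then (9), gives on $\Gamma_u$
$$\mathbb E_ue^{-W_u/L_u}\ge\exp\Big(-\frac{W_{u-1}}{L_u+b_u/4}\Big)\ge e^{-W_{u-1}/L_{u-1}}.$$
Thus $1_{\Gamma_u}(1-e^{-W_u/L_u})$ is a supermartingale for $u\le s$.

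Let $\delta\to0$ and note that $W_0=H_0(\theta)=1/\pi_0(\theta)$. The conditional probability that $\Gamma_s$ occurs and $\theta$ survives to time $s$ is at most
$$\min\Big\{1,\frac{8W_0}{H_s(\theta)-W_0}\Big\}\le\frac9{\pi_0(\theta)H_s(\theta)}.$$
Sum over the initial values in $B$. Given $\mathcal Y$, each initial value has law $\pi_0$, which gives the result. ∎

**Proof of Theorem 2.1.** By (2) and (5), condition (8) holds with $\nu_u=1$. Lemmas A.2 and A.4 give part 1.

We draw two further conclusions when $V_t/S\to0$. Since $z_t\to1$ in probability and $\mathbb Ez_t=1$, the convergence holds in $L^1$. Doob's inequality gives
$$\max_{u\le t}|z_u-1|\to0\quad\text{in probability}.\tag{10}$$
The largest coordinate of the vector martingale (M2) is a submartingale, and every atom of $F_t$ has mass at most $\|F_t-\pi_t\|$. Therefore
$$\mathbb P\Big(\max_{1\le u\le t}\max_\theta z_uA_u(\{\theta\})>\tfrac14\Big)\le4\,\mathbb E\big[z_t\|F_t-\pi_t\|\big]\to0.$$
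Together with (10), this shows that $\mathbb P(\Gamma_t)\to1$.

Now suppose $\liminf V_t/S>0$, and fix $\epsilon>0$. For $r>0$, let $s$ be the largest integer with $V_s\le rS$, so that $V_s\sim rS$. If $r$ is small enough, then eventually $s\le t$ and $\mathbb P(\Gamma_s^c)\le\epsilon$. Otherwise a diagonal sequence would contradict the preceding paragraph.

By (4), choose $M$ so that eventually $\pi_t(Q_M)\ge1-\epsilon$ with probability at least $1-\epsilon$. Lemmas A.1(d) and A.2, applied at time $s$, give $c>0$ such that the event
$$\mathcal E=\Big\{\inf_{Q_M}H_s\ge cSs^{-d/2}\Big\}$$
eventually has probability at least $1-\epsilon$.

Let $N$ count the distinct values of $F_t$ in $Q_M$. All of them are present at time $s$, so Lemma A.5 gives
$$\mathbb E[N1_{\Gamma_s\cap\mathcal E}]\le9c^{-1}(2M)^d(s/t)^{d/2}.\tag{11}$$
On the other hand,
$$\pi_t(Q_M)\le F_t(Q_M)+\|F_t-\pi_t\|\le(N+1)\|F_t-\pi_t\|.\tag{12}$$
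The right side of (11) is bounded, so Markov's inequality and (12) prove part 2. If $V_t/S\to\infty$, then $s/t\to0$ and $N=0$ with probability at least $1-2\epsilon-o(1)$. In that case (12) proves part 3. ∎

### A.5 The Critical Dimension

**Proof of Theorem 2.2.** Attach an independent uniform label $\omega\in[0,1]$ to each initial value, and let copies inherit it. This adds to the parameter a coordinate that the likelihood ignores. The densities $\pi_u$ are unchanged, and (M1) and Lemma A.3 remain valid. Integrals below include $d\omega$.

Fix a continuous, compactly supported $f\ge0$ on $\mathbb R^2\times[0,1]$, and put $f_t(\theta,\omega)=f(x_t(\theta),\omega)$. We first prove
$$\mathbb E\,e^{-z_tF_t(f_t)}\to e^{-\Psi(f)},\qquad\Psi(f)=\iint\frac{f(x,\omega)\,\phi(x)}{1+f(x,\omega)e^{-|x|^2/2}/\alpha}\,dx\,d\omega.\tag{13}$$

*Step 1: Estimates depending only on $\mathcal Y$.* Set $k=f_t\pi_t$ and
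$$J=\{u:(\log S)^2<u\le t/\log t\}.$$
The support of $k$ lies within $O_P(t^{-1/2})$ of $\theta^*$. By Lemma A.2, the terms with $u\notin J$ form an $o_P(1)$ fraction of $H_t(\theta^*)$. By Lemma A.1(d), this remains true uniformly on the support of $k$, and there $H_t(\theta)/H_t(\theta^*)\to1$ uniformly in probability. Combining this with Lemmas A.1(b) and A.2 gives, in probability,
$$\sup\Big|\frac{kH_t}{2S}-\frac{f_te^{-|x_t|^2/2}}\alpha\Big|\to0,\qquad\sup\frac kS\sum_{u\le t,\,u\notin J}\frac1{\pi_u}\to0.\tag{14}$$
Since $\inf_u\pi_u(\theta^*)>0$ almost surely, we also have
$$\rho:=\max_{u\le t}\sup\frac k{S\pi_u}=O_P(t/S)=o_P(1).$$
We may therefore work on the event $\rho\le1$.

*Step 2: An approximate exponential martingale.* Put $H_{-1}=0$ and, for $-1\le u\le t$, define
$$k_u=\frac k{1+k(H_t-H_u)/(2S)}.$$
For $u\ge0$ let $q_u=k_u/\pi_u$ and $X_u=z_uF_u(q_u)$, and let $X_{-1}=\int k_{-1}$. Then $X_t=z_tF_t(f_t)$. By (14) and Lemma A.1(b), $X_{-1}\to\Psi(f)$ in probability.

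Define
$$m_u=\mathbb E_uX_u=z_uA_u(q_u),\qquad w_u=z_uA_u(q_u^2)/S\le\rho m_u.$$
Since $k_{u-1}=k_u/\{1+q_u/(2S)\}$, identity (1) gives
$$m_u-X_{u-1}=z_uA_u\Big(\frac{q_u^2}{2S+q_u}\Big)=\frac{w_u}2\{1+O(\rho)\}\ge0.\tag{15}$$
For $u=0$ this holds directly, because $A_0=\pi_0$. Also, $\mathbb E[w_u\mid\mathcal Y]\le\int k^2/(S\pi_u)$ and $\int k\le\sup f$. Hence (14) implies
$$\sum_{u\le t}\mathbb E[w_u\mid\mathcal Y]\le C+o_P(1),\qquad\sum_{u\le t,\,u\notin J}\mathbb E[w_u\mid\mathcal Y]=o_P(1),\tag{16}$$
where $C$ depends only on $f$ and $\alpha$.

*Step 3: Stopping.* Fix $\eta\in(0,1/2)$. Let $\tau$ be the first $u\le t$ at which one of the following occurs, with $\tau=\infty$ if there is none:

- $z_u>1/\eta$;
- $m_u>1/\eta$;
- $u\in J$ and $|z_u-1|>\eta$;
- $u\in J$ and $F_{u-1}(|\theta-\theta^*|>\eta)>0$.

Each condition is known before update $u$. The first occurs with probability at most $\eta$, by (2). By (15), $m_u$ is a nonnegative submartingale, and its final mean is at most $\sup f$. So the second occurs with probability at most $\eta\sup f$. The third has probability $o(1)$, by (10) at time $\lfloor t/\log t\rfloor$.

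If the fourth occurs and $z_{u-1}\ge1/2$, then $z_{u-1}F_{u-1}(|\theta-\theta^*|>\eta)\ge1/(2S)$. Given $\mathcal Y$, the probability of this for some $u\in J$ is at most
$$2S\sum_{u\in J}\pi_{u-1}(|\theta-\theta^*|>\eta),$$
which tends to zero by Lemma A.1(c). Using (10) once more, we obtain $\mathbb P(\tau\le t)\le C\eta+o(1)$.

*Step 4: Expansion.* Let $u<\tau$ and $\Delta_u=X_u-m_u$. We have
$$z_u^2\,\mathrm{Var}_{A_u}(q_u)/S=z_uw_u-m_u^2/S.$$
For $u\in J$, the constant $\kappa$ in (5) can be replaced by $e^{C\eta}$, because the log-likelihood is Lipschitz. Therefore
$$|\mathbb E_u\Delta_u^2-w_u|\le C\eta w_u+C_\eta\big(w_u1\{u\notin J\}+1/S\big),$$
where $C$ does not depend on $\eta$. By (6),
$$\mathbb E_u\Delta_u^4\le C_\eta(\rho^2w_u+w_u^2)\le C_\eta\rho w_u.$$
Since $\mathbb E_u\Delta_u^2\le C_\eta w_u$, the Cauchy–Schwarz inequality gives $\mathbb E_u|\Delta_u|^3\le C_\eta\sqrt\rho\,w_u$.

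All derivatives of $e^{-x}$ are bounded by one on $[0,\infty)$. Expanding around $m_u$ and using (15),
$$\mathbb E_ue^{-X_u}=e^{-m_u}\big(1+\tfrac12\mathbb E_u\Delta_u^2\big)+O(\mathbb E_u|\Delta_u|^3),$$
$$e^{-X_{u-1}}=e^{-m_u}\big(1+\tfrac12w_u\big)+O(\rho w_u/\eta).$$
Subtract these and sum over $u\le t$ with $u<\tau$. By (16), $\rho=o_P(1)$ and $t/S\to0$,
$$\big|\mathbb E[e^{-X_t}\mid\mathcal Y]-e^{-X_{-1}}\big|\le\mathbb P(\tau\le t\mid\mathcal Y)+C\eta+o_P(1).$$
The left side is bounded by one, so taking expectations and letting $\eta\to0$ proves (13).

*Step 5: Identification of the limit.* Give the atoms of $\mu$ independent uniform labels. The exponential formula for Poisson processes shows that the labeled measure has Laplace functional $e^{-\Psi(f)}$. Thus (13) gives convergence in distribution in the vague topology. By (M1) and Lemma A.1(b), the mean measures are tight probability measures, so convergence also holds in the weak topology. The limit has finite positive mass almost surely, which proves part 1.

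Under $\phi$, the variable $e^{-|x|^2/2}$ is uniform on $[0,1]$. For $f$ depending only on $\omega$, it follows that
$$\Psi(f)=\alpha\int_0^1\log\{1+f(\omega)/\alpha\}\,d\omega.$$
The label marginal of $\mu$ is therefore a gamma process, whose total mass has the law in part 2. Its normalization is a Dirichlet process with concentration $\alpha$ and uniform base measure (Ferguson, 1973). The ties among $n$ draws from this process have the law displayed in part 3 (Antoniak, 1974).

Finally, the labels are independent of the unlabeled run of the algorithm. The labels of $n$ draws from $F_t$ thus have law $\sum_\Pi p_{S,t}(\Pi)U_\Pi$. Here $p_{S,t}$ is the law of their partition by value, and $U_\Pi$ assigns one independent uniform label to each block of $\Pi$. This mixture converges weakly to the corresponding mixture for the Dirichlet process. The finitely many measures $U_\Pi$ are mutually singular, so every subsequential limit of $p_{S,t}$ equals the law in part 3. ∎

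### A.6 PPRB Without Replacement

**Lemma A.6.** *Permutation PPRB satisfies $\mathbb E_uF_u=A_u$ and, for $u\ge1$,*
$$\mathrm{Var}_uF_u(f)\le\frac CS\iint f(\theta)^2\,|\theta-\theta'|\,A_u(d\theta)A_u(d\theta').$$

*Proof.* Let $\theta_1,\dots,\theta_S$ be the previous ensemble, with $S\ge2$, and write $g=g_u$. Let the permutation $\sigma$ list the index of the first state, followed by the indices of the proposals. Its probability is proportional to $g(\theta_{\sigma(1)})$.

To see unbiasedness, keep a working copy of $\sigma$ and exchange its entries $1$ and $j$ whenever proposal $j$ is accepted. Entry $j$ is untouched before step $j$, and entry $1$ always indexes the current state. Each step is a Metropolis update that preserves the law of $\sigma$. Every state therefore has law $A_u$.

For the variance, $\sigma$ again denotes the original permutation. Its law is at most $\kappa$ times the uniform law, so at the cost of a factor $\kappa$ we may take it to be uniform.

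Implement the acceptances with independent uniforms $U=(U_2,\dots,U_S)$. Proposal $j$ is certainly accepted if $U_j\le1/\kappa$. Divide the positions into blocks by starting a new block at position $1$ and at each such $j$. The blocks depend only on $U$, and the states within a block depend only on the entries of $\sigma$ and $U$ in that block.

Let $n_j$ be the length of the block containing $j$. Let $N_j$ be the number of output copies of the member in position $j$, and put
$$e_j=(N_j-1)f(\theta_{\sigma(j)}),\qquad R=\sum_je_j,\qquad a_j=\mathbb E\Big(\sum_{l\text{ in the block of }j}|e_l|\Big)^2.$$
Then $R$ differs from $SF_u(f)$ by a constant. Since $\sigma$ and $U$ are independent,
$$\mathrm{Var}\,R\le\mathbb E\,\mathrm{Var}(R\mid U)+\mathbb E\,\mathrm{Var}(R\mid\sigma).$$

The random transposition chain has spectral gap $2/S$ (Diaconis and Shahshahani, 1981). Consequently, a function $h$ of a uniform permutation satisfies
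$$\mathrm{Var}\,h\le\frac1{2S}\sum_{i<j}\mathbb E\{h(\sigma)-h(\sigma\circ(ij))\}^2.$$
Transposing positions $i$ and $j$ affects only their blocks, so the mean squared change in $R$ is at most $8(a_i+a_j)$. Redrawing $U_j$ affects only the blocks of $j-1$ and $j$, so the mean squared change is at most $8(a_{j-1}+a_j)$. Use the last display for $\sigma$ and the Efron–Stein inequality for $U$. Together with Cauchy–Schwarz and $|N_l-1|\le n_l$, this gives
$$\mathrm{Var}\,R\le12\sum_ja_j\le12\sum_l\mathbb E\big[n_l^4f(\theta_{\sigma(l)})^2\,1\{N_l\ne1\}\big].\tag{17}$$

Put $\delta_{lm}=|\log g(\theta_{\sigma(l)})-\log g(\theta_{\sigma(m)})|$. If $N_l\ne1$, then either proposal $l$ is rejected, or proposal $l+1$ is rejected in favor of the member in position $l$. In both cases there is an $m\ne l$ for which the event
$$\mathcal B_{lm}=\{l\text{ and }m\text{ lie in one block, and }U_{\max(l,m)}>1-\delta_{lm}\}$$
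occurs. Given $\sigma$, this event has probability at most $\delta_{lm}(1-1/\kappa)^{|l-m|-1}$. The extensions of the block beyond $l$ and $m$ are determined by other uniforms and have geometric tails. Hence
$$\mathbb E[n_l^41_{\mathcal B_{lm}}\mid\sigma]\le C\delta_{lm}|l-m|^4(1-1/\kappa)^{|l-m|-1}.$$
Insert this in (17), average over the uniform pair $(\sigma(l),\sigma(m))$, and sum over $l$ and $m$. We obtain
$$\mathrm{Var}\,R\le CS\iint f(\theta)^2|\log g(\theta)-\log g(\theta')|\,F_{u-1}(d\theta)F_{u-1}(d\theta').$$
The lemma follows because $\log g$ is Lipschitz and $F_{u-1}\le\kappa A_u$. ∎

**Proof of Theorem 3.1.** The expected number of initial values in $Q_M$ is at most $CSM^dt^{-d/2}$. Together with (4) and (12), this proves part 1.

For part 2, let $\Xi=\sum_{u\ge1}u\,z_uA_u(T_u)$. By (M1) and Lemma A.1(c), its mean given $\mathcal Y$ is almost surely finite and does not depend on $S$. Thus $\Xi$ is bounded in probability uniformly in $S$, as is $\sup_uz_u$ by (2). For $\theta\in Q_M$ and $1\le u\le t$,
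$$z_u\int|\theta-\theta'|A_u(d\theta')\le z_u\Big(M\sqrt{d/t}+6\|I^{-1/2}\|_{\mathrm{op}}\sqrt{(\log u)/u}\Big)+\mathrm{diam}(\Theta)\,\frac\Xi u .$$
By Lemma A.6, condition (8) therefore holds with $\nu_u=\sqrt{\log(u+2)/(u+1)}$. At $u=0$ it holds because the initial draws are independent.

If $d\ge2$, Lemma A.1(a) shows that $\sum_u\nu_u/\pi_u(\theta^*)$ is almost surely finite. If $d=1$, Lemmas A.1(a) and A.2 give
$$\sum_{u\le t}\frac{\nu_u}{\pi_u(\theta^*)}=O_P\big(1+G_t\sqrt{\log t}\big)=O_P\big((\log t)^2\big).$$
In both cases Lemma A.4 applies and completes the proof. ∎
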